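\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{question}{Question}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Softmax}{Softmax}
\DeclareMathOperator{\ReLU}{ReLU}

\title{A Short Proof of Universality for Prompt Tuning Transformers:\\
Relabel, Sum and Relabel}
\author{Claude}
\date{Autonomous unpublished manuscript}

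\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of \citet{hu2025} that
prompt tuning one fixed transformer, with a single one-head attention layer,
approximates every $C$-Lipschitz sequence-to-sequence function.
Our transformer relabels its entries, adds their total to each of them, and
relabels again.
The analysis rests on two facts: four ReLUs send an interval to a point, and
ternary expansions are unique.
One argument covers both forms of the theorem (many feed-forward layers of
width four, or two wide ones), with the original architecture and size bounds.
It also applies to every prompt length, including a single token.
\end{abstract}

\section{Introduction}

We revisit the expressive power of prompt tuning \citep{lester2021}, in which a
frozen transformer is adapted to a task by placing trainable tokens before its
input.

\begin{definition}[Prompted Transformer]
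Let $\tau$ be a transformer on $\R^{d\times(L_p+L)}$ and let
$P\in\R^{d\times L_p}$ be a prompt.
For $X\in[0,1]^{d\times L}$, we write $\tau_P(X)$ for the last $L$ columns of
$\tau([P,X])$.
\end{definition}

Prompt tuning is \emph{universal} if, for each accuracy, a single $\tau$
approximates every function in the target class through the choice of $P$
alone.
\citet{wang2023} prove this with many attention layers.
The main theorem of \citet[Theorems~2.3 and~2.4]{hu2025} needs only one
attention layer, with one head of size one.
Its proof goes through a quantitative study of the softmax function, followed by
separate constructions for deep and for wide feed-forward networks (FFNs).

\begin{question}\label{q}
Does this theorem follow from one elementary construction, with no estimate on
the softmax function?
\end{question}

\paragraph{Contributions.}
We answer Question~\ref{q} with the following results.
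\begin{itemize}
\item \textbf{Simplicity.}
Both forms of the theorem follow from two lemmas, each proved in a few lines.
We invoke no result from the literature.
\item \textbf{Full Strength.}
We keep the token dimension (including $d=1$), the skip connections, the
positional encoding, the head size and the bounds on depth and width.
\item \textbf{By-Products.}
Every prompt length $L_p\ge1$ works, and the key and query matrices may be
prescribed arbitrarily.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:main} states the two lemmas and the theorem.
Appendix~\ref{app:related} discusses earlier work.
Appendix~\ref{app:proofs} contains the entire proof, and
Appendix~\ref{app:extra} records some variants.

\paragraph{Notations.}
Throughout, $n=L_p+L$, $D=dL$ and $[n]=\{1,\dots,n\}$.
The norms $\|\cdot\|_\alpha$ and $\|\cdot\|_{\max}$ are entrywise.
In $\R^d$, the all-ones vector is $\one$ and the standard basis is
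$e_1,\dots,e_d$.

\section{Universality of Prompt Tuning: One Construction for Depth and Width}
\label{sec:main}

\paragraph{Overview of Our Results.}
Lemma~\ref{lem:sum} handles the attention layer, and Lemma~\ref{lem:relabel}
handles all FFN layers.
Theorem~\ref{thm:main} combines them.

\paragraph{Comparing with Prior Works.}
We follow the usual outline of \citet{yun2020}: quantize, identify the context,
and look up the answer.
As in \citet{wang2023}, the prompt names a quantized target.
The savings come from working with scalar entries instead of tokens.
\begin{itemize}
\item \textbf{No Separation Estimates.}
Following \citet{ks2024}, \citet{hu2025} separate contexts by means of nine
lemmas on the Boltzmann operator, a random projection lemma and a construction
of key and query weights.
We read off ternary digits.
\item \textbf{No Separate Sequence and Token IDs.}
Averaging attention is already known to be enough for memorization
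\citep{ks2025} and for approximating one fixed target \citep{jiao2025}.
The first proof compresses one-hot counts into a sequence ID and then combines
it with the token.
The second is modeled on the Kolmogorov--Arnold representation.
For us the skip connection marks the position inside the sum itself, so no
projection, embedding map or spare coordinate is needed.
\item \textbf{One FFN Construction Instead of Four.}
\citet{hu2025} build a quantizer and a decoder for each of their two
architectures.
Lemma~\ref{lem:relabel} supplies all four, and it assigns the digit codes in the
same step as it quantizes.
\end{itemize}

\paragraph{Technical Overview.}
The transformer performs three operations.
\begin{itemize}
\item[(S1)] \textbf{Relabel.}
Replace each entry by a label $-3^j$, where $j$ names its position and its
rounded value.
\item[(S2)] \textbf{Sum.}
Add the total of all labels to each entry.
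Each entry now determines the prompt, the rounded input and its own position.
\item[(S3)] \textbf{Relabel.}
Replace each entry by the desired output.
\end{itemize}
Step (S1) takes nonnegative numbers to negative ones, and (S3) does the reverse.
Within either step, an entry that has been relabeled is therefore never mistaken
for one that is still waiting.
This is why the same neurons work side by side or one group after another.

\subsection{Preliminaries and Problem Setup}

We use the model of \citet{hu2025}.
A one-head attention layer of size $s$ is the map
\[
Z\mapsto Z+W_OW_VZ\,\Softmax\big((W_KZ)^\top W_QZ\big),
\qquad Z\in\R^{d\times n},
\]
where $W_K,W_Q,W_V\in\R^{s\times d}$, $W_O\in\R^{d\times s}$, and $\Softmax$
acts on columns.
An FFN layer of width $r$ applies
\[
z\mapsto z+W^{(2)}\ReLU\big(W^{(1)}z+b^{(1)}\big)+b^{(2)}
\]
to every column, where $W^{(1)}\in\R^{r\times d}$, $W^{(2)}\in\R^{d\times r}$,
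$b^{(1)}\in\R^r$ and $b^{(2)}\in\R^d$.
The positional encoding $E\in\R^{d\times n}$ has entries
$E_{i,k}=k-1$.\footnote{This is the encoding in the proofs of
\citet[Lemmas~2.4 and~F.2]{hu2025}. Some encoding is necessary when $L\ge2$.
Without one, $\tau_P$ commutes with permutations of the columns and cannot
approach a constant target with unequal columns.}

\begin{definition}[Transformer Classes]
Consider maps $\tau(Z)=F'\big(A(F(Z+E))\big)$, where $A$ is a one-head attention
layer of size $1$.
Such a map belongs to $\calT_A^{1,1,4}$ if $F$ and $F'$ are compositions of FFN
layers of width $4$.
It belongs to $\calT_B^{1,1,r}$ if $F$ and $F'$ are single FFN layers of width
$r$.
\end{definition}

\begin{definition}[Targets and Error]
Fix $C>0$ and $1\le\alpha<\infty$.
The class $\calF_C$ consists of all $f:[0,1]^{d\times L}\to[0,1]^{d\times L}$
with $\|f(X)-f(X')\|_\alpha\le C\|X-X'\|_\alpha$ for all $X,X'$.
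We measure error by
\[
d_\alpha(f,g)=\Big(\int_{[0,1]^{d\times L}}
\|f(X)-g(X)\|_\alpha^\alpha\,\mathrm dX\Big)^{1/\alpha}.
\]
\end{definition}

\subsection{Summing Powers of Three Is a Contextual Mapping}

Take $W_K=W_Q=0$, $W_V=\one^\top$ and $W_O=n\one$.
Every softmax weight is $1/n$, so this attention layer of size $1$ is
\begin{equation}\label{eq:A}
A(Z)_{i,k}=Z_{i,k}+\sum_{i',k'}Z_{i',k'}.
\end{equation}
Let $\calS\subset\R^{d\times n}$ be finite.
List, without repetition, the triples $(i,k,v)$ such that $Z_{i,k}=v$ for some
$Z\in\calS$.
Give the $j$-th triple the \emph{label} $\ell(i,k,v)=-3^j$.
For $Z\in\calS$, let $\ell(Z)$ be the matrix with entries $\ell(i,k,Z_{i,k})$.

\begin{lemma}[Summing]\label{lem:sum}
The numbers $A(\ell(Z))_{i,k}$, for $(Z,i,k)\in\calS\times[d]\times[n]$, are
negative and pairwise distinct.
\end{lemma}

\begin{proof}[Proof Sketch]
The nonzero ternary digits spell out $Z$, and the only digit $2$ marks $(i,k)$.
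For example, the labels $(-3,-27)$ become $(-1020_3,\,-2010_3)$.
The proof is in Appendix~\ref{app:sum}.
\end{proof}

\subsection{Width-Depth Tradeoff: Relabeling Takes Four Neurons per Rule}

A \emph{rule} $(i,J,c)$ consists of a row $i\in[d]$, a compact interval $J$
(possibly a point) and a value $c\in\R$.
It asks that every entry of row $i$ lying in $J$ be replaced by $c$.

\begin{lemma}[Relabeling]\label{lem:relabel}
Let $(i_j,J_j,c_j)$, $j\in[m]$, be rules.
Suppose that rules in the same row have disjoint intervals, and that no value
$c_j$ lies in any of the intervals.
Then there is a map $F$ such that, for all $Z\in\R^{d\times n}$,
\begin{itemize}
\item[(i)] $F(Z)_{i_j,k}=c_j$ whenever $Z_{i_j,k}\in J_j$;
\item[(ii)] $\|F(Z)-Z\|_{\max}\le\sum_j\max_{t\in J_j}|c_j-t|$.
\end{itemize}
We may choose $F$ to be either one FFN layer of width $4m$ or a composition of
$m$ FFN layers of width $4$.
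\end{lemma}

\begin{proof}[Proof Sketch]
Four ReLUs add $c_j-t$ on $J_j$ and nothing outside a small neighborhood of
$J_j$.
These corrections do not interfere, so we may either add or compose them.
The proof is in Appendix~\ref{app:relabel}.
\end{proof}

\subsection{Universality of Prompt Tuning
\texorpdfstring{$\calT_A^{1,1,4}$ and $\calT_B^{1,1,r}$}{in Both Classes}}

\begin{theorem}[Universality of Prompt Tuning]\label{thm:main}
Fix $d,L\ge1$, $C>0$ and $1\le\alpha<\infty$.
For every $\epsilon>0$ and every $L_p\ge1$, there are an integer $m$ and
\begin{itemize}
\item[(A)] a transformer $\tau\in\calT_A^{1,1,4}$ with at most $2m$ FFN layers,
and
\item[(B)] a transformer $\tau\in\calT_B^{1,1,4m}$,
\end{itemize}
each with the following property.
For every $f\in\calF_C$, some prompt $P\in[0,1)^{d\times L_p}$ satisfies
\[
d_\alpha(\tau_P,f)\le\epsilon .
\]
For $\epsilon\le1$ we have $m\le(L_p+L)\exp(K\epsilon^{-dL})$, where $K$ depends
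only on $d,L,C,\alpha$.
In particular, $m=\calO(\epsilon^{-d(L_p+L)})$ as $\epsilon\to0$, uniformly over
$L_p\ge L\lambda$, where $\lambda=(2\epsilon^{-1}C(dL)^{1/\alpha})^{dL}$.
\end{theorem}

\begin{proof}[Proof Sketch]
Rounding turns $\calF_C$ into finitely many tables on a grid, and we give each
table its own prompt.
Steps (S1)--(S3) reproduce the table exactly, except in thin gaps between the
grid cells.
The output stays bounded as the gaps shrink.
The proof is in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Comparing with the Original Statement]
\citet{hu2025} work with prompts of length $L_p\ge L\lambda$ (their Lemma~2.3).
In that range, (A) is their Theorem~2.3 with the depth bound of their Lemma~2.5,
and (B) is their Theorem~2.4 with its width bound.
\end{remark}

\section{Discussion and Concluding Remarks}

The proof shows what each component contributes to this form of universality.
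Attention supplies one sum, the FFN layers store the tables, and the prompt
selects a table.
Hence the theorem needs many distinct prompts, but it does not need long ones.
The condition $L_p\ge L\lambda$ arises when prompts are confined to the input
grid.
With real-valued prompts, precision can take the place of length.

\appendix

\section{Related Works and Limitations}\label{app:related}

\subsection{Related Works}

\paragraph{Universality of Transformers.}
\citet{yun2020} introduce contextual mappings, and \citet{ks2024} realize one
with a single softmax layer.
\citet{jiao2025} and \citet{he2026} prove approximation rates for H\"older
targets.
\citet{defeo2026} transfers approximation theorems from ordinary networks to
transformers, using several head evaluations and a larger embedding dimension.
In these results the weights depend on the target.

\paragraph{Analysis of Prompt Tuning.}
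Theorem~\ref{thm:main} belongs to the line of \citet{wang2023} and
\citet{hu2025}.
\citet{petrov2024} prove universality with depth linear in the sequence length,
and \citet{hsu2026} study prompting of transformers with random weights.

\paragraph{Sources of Our Ideas.}
The closest arguments to ours are those of \citet{ks2025} and \citet{jiao2025},
which use attention only to average.
Encoding a set by a sum of distinct powers is the device of \citet{zaheer2017}.
Moving values one at a time with four-neuron residual layers goes back to
\citet{yun2020}, and decoding with a sum of bumps appears in \citet{ks2024}.
Indexing quantized targets by prompts is due to \citet{wang2023}.
Our count of tables is the classical argument of \citet{kt1959}.
What we add is the entrywise arrangement of these ideas, in which the skip
connection marks the position and a change of sign lets one lemma do all the
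feed-forward work in both architectures.

\subsection{Limitations}

As in \citet{hu2025}, the transformer is built for the purpose and is very
large.
Its weights are large too, and it requires high precision.
We reprove the universality theorems only.
We bypass their contextual mapping lemma, which concerns attention with no
preceding FFN layer, and we do not treat their separate results on running time.

\section{Proofs of Section~\ref{sec:main}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:sum}}\label{app:sum}

\begin{proof}
The entries of $-\ell(Z)$ are distinct powers of $3$.
By \eqref{eq:A}, the number $-A(\ell(Z))_{i,k}$ is their sum with the $(i,k)$
entry counted twice, so it is a positive integer.
The places of its nonzero ternary digits list the triples
$(i',k',Z_{i',k'})$, and so determine $Z$.
The place of its only digit $2$ determines $(i,k)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:relabel}}\label{app:relabel}

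\begin{proof}
Write $J_j=[a_j,b_j]$.
Let $g_j:\R\to\R$ be the continuous function that equals $c_j-t$ on $J_j$,
vanishes outside $(a_j-\eta,b_j+\eta)$, and is affine on the two remaining
pieces.
Choose $\eta>0$ so small that each $g_j$ vanishes at $c_1,\dots,c_m$ and on the
other intervals of its row.
The function $g_j$ is a linear combination of $\ReLU(t-\xi)$ for
$\xi\in\{a_j-\eta,a_j,b_j,b_j+\eta\}$, with its changes of slope as
coefficients.
Hence
\[
z\mapsto z+\sum_{j=1}^m g_j(z_{i_j})\,e_{i_j}
\]
is an FFN layer of width $4m$, and it satisfies (i).

Alternatively, compose the $m$ layers $z\mapsto z+g_j(z_{i_j})\,e_{i_j}$, each
of width $4$.
An entry of row $i_j$ lying in $J_j$ is fixed by the layers before the $j$-th,
is sent to $c_j$ by the $j$-th, and is fixed by the later ones.
So (i) holds again.
In both cases, (ii) follows from $\sup|g_j|=\max_{t\in J_j}|c_j-t|$.
\end{proof}

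\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We apply Lemma~\ref{lem:relabel} twice, in its deep form for (A) and in its wide
form for (B).

\medskip\noindent\textbf{Step 1: Prompts.}
Let $q=\lceil2(C+1)D^{1/\alpha}/\epsilon\rceil$ and
$\calG=\{0,\frac1q,\dots,\frac{q-1}q\}^{d\times L}$.
The \emph{table} of $f\in\calF_C$ is the function
$T(G)=\lfloor qf(G)\rfloor/q$ on $\calG$, with the floor taken entrywise.
Only finitely many tables occur, say $M$.
Give them distinct prompts $P_T\in[0,1)^{d\times L_p}$, and put
\[
\calS=\{[P_T,G]: T\text{ a table},\ G\in\calG\},\qquad m=dn|\calS|.
\]
Let $\ell$ be the labeling of $\calS$ and let $A$ be the layer \eqref{eq:A}.

\medskip\noindent\textbf{Step 2: The transformer.}
Let $0<\theta<1$.
For each of the at most $m$ labeled triples $(i,k,v)$, take the rule with row
$i$, value $\ell(i,k,v)$ and interval
\[
\{k-1+v\}\quad\text{if }k\le L_p,
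\qquad\qquad
k-1+[v,\,v+\theta/q]\quad\text{if }k>L_p.
\]
The intervals for position $(i,k)$ are disjoint and lie in $[k-1,k)$, while all
labels are negative.
So Lemma~\ref{lem:relabel} gives a map $F_\theta$ with
\[
F_\theta([P_T,X]+E)=\ell([P_T,G])
\qquad\text{for all }X\in B_G:=G+[0,\theta/q]^{d\times L}.
\]
Next, for each table $T$, each $G\in\calG$ and each $(i,k)\in[d]\times[L]$, take
the rule
\[
\Big(i,\ \big\{A(\ell([P_T,G]))_{i,L_p+k}\big\},\ T(G)_{i,k}\Big).
\]
There are at most $m$ of these rules.
Their points are distinct and negative by Lemma~\ref{lem:sum}, and their values
are nonnegative.
So Lemma~\ref{lem:relabel} gives a map $F'$ for them, which does not depend on
$\theta$.
The transformer $\tau(Z)=F'\big(A(F_\theta(Z+E))\big)$ has the shape required in
(A) or (B), after padding with zero neurons, and
\begin{equation}\label{eq:exact}
\tau_{P_T}(X)=T(G)\qquad\text{for all }X\in B_G.
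\end{equation}

\medskip\noindent\textbf{Step 3: The error.}
Let $f\in\calF_C$ have table $T$.
For $X\in B_G$, equation \eqref{eq:exact} gives
\begin{equation}\label{eq:cube}
\|\tau_{P_T}(X)-f(X)\|_\alpha
\le\|T(G)-f(G)\|_\alpha+C\|G-X\|_\alpha
\le\frac{(1+C)D^{1/\alpha}}{q}\le\frac\epsilon2 .
\end{equation}
The cubes $B_G$ cover all of $[0,1]^{d\times L}$ except a set of measure
$1-\theta^D$.
By Lemma~\ref{lem:relabel}(ii), $F_\theta$ moves no entry by more than
$m(n+\max|\ell|)$.
Thus $F_\theta([P_T,X]+E)$ stays in one compact set for all $\theta$, $T$ and
$X\in[0,1]^{d\times L}$.
Since $F'\circ A$ is continuous and independent of $\theta$, the left side of
\eqref{eq:cube} is bounded on all of $[0,1]^{d\times L}$ by a constant $R$
independent of $\theta$ and $f$.
Therefore
\[
d_\alpha(\tau_{P_T},f)\le\epsilon/2+R\,(1-\theta^D)^{1/\alpha}.
\]
Any $\theta$ close enough to $1$ makes this at most $\epsilon$ for all $f$ at
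once.

\medskip\noindent\textbf{Step 4: The size.}
List the values of a table in the lexicographic order of $\calG$.
There are at most $(q+1)^D$ choices for $T(0)$.
Every other $G$ has an earlier neighbor $G'$ with $\|G-G'\|_\alpha=1/q$.
By the Lipschitz condition, the entries of $qT(G)-qT(G')$ are integers in
$[-C-1,C+1]$.
Hence
\[
M\le(q+1)^D(2C+3)^{Dq^D}.
\]
For $\epsilon\le1$ we have $q=\calO(1/\epsilon)$, and so
$m=dnMq^D\le n\exp(K\epsilon^{-D})$ for some $K=K(d,L,C,\alpha)$.
If $L_p\ge L\lambda$, then $n\ge(2C/\epsilon)^D$.
Using $n\le e^n$, we get $m\le e^{K'n}$ with $K'=1+K(2C)^{-D}$.
This is at most $\epsilon^{-dn}$ once $\epsilon\le e^{-K'}$.
\end{proof}

\section{Additional Theoretical Results: Any-Rank Attention, Discrete Prompts
and Memorization}\label{app:extra}

The following variants are not used in the proof above.

\begin{corollary}[Any-Rank Attention]
Theorem~\ref{thm:main} remains true with an attention layer of any size $s$, any
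prescribed $W_K,W_Q\in\R^{s\times d}$, and any prescribed $W_V\in\R^{s\times d}$
whose first row is $\one^\top$.
\end{corollary}

\begin{proof}
Take $W_O=[n\one,0,\dots,0]$ and call the resulting layer $\tilde A$.
For each $U\in\R^{d\times n}$,
\[
\tilde A(\sigma U)/\sigma
=U+n\one\one^\top U\,\Softmax\big(\sigma^2(W_KU)^\top W_QU\big)
\longrightarrow A(U)\qquad\text{as }\sigma\downarrow0 .
\]
Since $\calS$ is finite, Lemma~\ref{lem:sum} holds for $\tilde A$ and the labels
$\sigma\ell$ when $\sigma>0$ is small.
Beyond that lemma, the proof of Theorem~\ref{thm:main} uses only that the labels
are negative and that the attention layer is continuous.
\end{proof}

\begin{remark}[Discrete Prompts]
Step~1 accepts any $M$ distinct prompts in $[0,1)^{d\times L_p}$, and Step~4
gives $\log M=\calO(\epsilon^{-dL})$.
So prompts with entries in $\{0,\frac12\}$ suffice at some length
$L_p=\calO(\epsilon^{-dL})$.
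For small $\epsilon$, the grid prompts of \citet{hu2025} also suffice, since
there are $\delta^{-dL_p}$ of them with $\delta=\calO(\epsilon)$ and
$L_p\ge L\lambda$.
\end{remark}

\begin{remark}[Memorization]
Any finite set of inputs in $[0,1)^{d\times L}$ lies in the union of the cubes
$B_G$ once $\theta$ is close enough to $1$.
By \eqref{eq:cube}, prompting then fits the values of any $f\in\calF_C$ at all
of these inputs to within $\epsilon/2$, with no increase in depth or width.
\end{remark}

\end{document}
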